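# Intractability of Sound Interval Maximization via Clause Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *sound certification* of an input $\mathbf{x}$ is an axis-aligned box around $\mathbf{x}$ on which a *multilayered perceptron (MLP)* keeps its prediction. Papamichail, Varsos, Flouris and Marques-Silva show that deciding whether a sound certification of a given volume exists is intractable, even when the cost of verification is discounted. Their argument passes through the maximum empty rectangle problem and imports a description of its optimal solutions. We give a short, direct proof from 3-SAT, in which assignments are orthants and each clause is an output class of an MLP with one hidden layer. A satisfying assignment yields a sound unit cube. If there is none, every sound box has a very short edge. The verification oracle only has to inspect one corner per clause. The same argument gives the hardness of the empty rectangle problem with a query point, and *inapproximability* for both volume and minimum edge length.

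## 1 Introduction

Neural networks are increasingly trusted with decisions, although a slight change of the input may alter their output [8]. One safeguard is to certify a region around the input in which the prediction is constant. Papamichail et al. [6] study such certifications when the region is an *interval*, i.e., an axis-aligned box, and compute them by repeated calls to a verifier.

Verification is itself **NP**-hard [5, 7], so it is natural to ask whether it is the only obstacle to finding the largest certification. The main intractability result of [6], their Th. 7, says that it is not. Unless **P** = **NP**, the volume cannot be maximized in time polynomial in the dimension, the number of verifier calls and the time per call.

The proof in [6] rests on the *Maximum Empty Rectangle* problem, which asks for a largest box avoiding a finite set $\mathcal{F}$. It uses two results of Backer and Keil [1] on a point set built from a graph. The first determines the position and the possible edge lengths of an optimal box. The second relates its volume to *Independent Set (IS)*. This gives the hardness of q-MER, the variant in which the box must contain a query point. A further reduction takes the input space $\mathbb{F}$, with $\mathcal{F}$ removed, as the decision surface. That set is not closed, although the theorem concerns compact surfaces, and no network realizing it is given.

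This work replaces the chain by one reduction, whose only external ingredient is the **NP**-hardness of 3-SAT. We put the input at the *center* of the domain rather than at a corner. A box that is not thin must then extend to one side of the input in each coordinate, and these sides form a truth assignment. The volume no longer has to count anything, and we never need to know what an optimal box looks like. Tbl. 1 compares the two arguments.

| Work | Reductions | Threshold | Structure of optimal boxes | Compact surface | Explicit MLP |
|---|---|---|---|---|---|
| Papamichail et al. [6], using [1] | IS → q-MER → SIM | encodes a set size | needed | ✗ | ✗ |
| This work | 3-SAT → SIM | $1$ | not needed | ✓ | ✓ |

**Table 1.** The two proofs of intractability for *Sound Interval Maximization (SIM)*.

Several ingredients have precedents. Viewing a clause as the subcube of assignments that it excludes is folklore. Our clause neuron is the disjunction gadget of Katz et al. [5]. There the gadgets are conjoined to make verification hard, while here they are kept apart to make it easy. The hardness of empty boxes anchored at a corner is due to Gnewuch et al. [4], and that of empty cubes to Backer and Keil [1]. Points that forbid a combination of coordinate choices appear in [1] and in Giannopoulos et al. [3]. The latter also use exponentially small coordinates to obtain an approximation gap.

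**Outline.** Sec. 2 fixes the notation and the model of computation. Sec. 3 states the theorem and presents the reduction, and Sec. 4 draws two consequences. We conclude in Sec. 5. The proofs are in App. A.

## 2 Preliminaries

We mostly keep the notation of [6]. We write $[d]=\{1,\dots,d\}$ and use bold letters for vectors. All numerical data are rationals written in binary.

*Multilayered Perceptrons.* Let $r(t)=\max(0,t)$. An MLP $\sigma$ is a composition of layers, each an affine map followed by $r$ in every coordinate. Its inputs range over a box $\mathbb{F}\subset\mathbb{R}^d$, and it outputs a score $\sigma_j$ for each class $j$. The predicted class is the one of highest score, with ties going to the smallest index. The *decision surface* $\mathcal{D}_c$ is the set of inputs whose predicted class is $c$.

*Intervals & Sound Certifications.* An *interval* is a product $I=\prod_{i\in[d]}[\ell_i,u_i]$, whose factors we call *edges*. Its *volume* and *minimum edge length* are
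$$v(I)=\prod_{i\in[d]}(u_i-\ell_i),\qquad \alpha(I)=\min_{i\in[d]}(u_i-\ell_i).$$
Given $\mathbf{x}\in\mathcal{D}_c$, the interval $I$ is *sound* if $\mathbf{x}\in I\subseteq\mathcal{D}_c$. The decision version of SIM asks, for a given $\gamma>0$, whether some sound interval has $v(I)\ge\gamma$.

*Verification Oracles.* Given an interval $I\subseteq\mathbb{F}$, the *soundness oracle* returns a *counterexample*, or reports that there is none. A counterexample is a point $\mathbf{z}\in I$ with $\sigma_j(\mathbf{z})-\sigma_c(\mathbf{z})>\epsilon$ for some $j\ne c$, where $\epsilon>0$ is a fixed tolerance. Rescaling the scores, we may assume $\epsilon<1/2$. An algorithm may read the weights of the MLP, and it must work with any correct implementation of the oracle.

*Running Time.* We denote by $n$ the number of oracle calls and by $t_{\text{oracle}}$ the worst-case time of one call. The number and the bit length of the calls are bounded by an arbitrary polynomial in the size of the instance. Such a bound is implicit in [6], where the counterexamples are the points listed in a q-MER instance. It cannot be dropped, since any algorithm would run in time polynomial in $n$ and $t_{\text{oracle}}$ if it made an idle call after each step.

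*Satisfiability.* We identify the literals of the $i$-th variable with the functions $\lambda(\mathbf{z})=z_i$ and $\lambda(\mathbf{z})=-z_i$. An *assignment* is a vector $\mathbf{s}\in\{-1,1\}^d$, and it makes $\lambda$ true if $\lambda(\mathbf{s})=1$. A *formula* $\varphi$ consists of clauses $C_1,\dots,C_m$, each a set of three literals on distinct variables. 3-SAT asks whether some assignment makes at least one literal of every clause true. This problem is **NP**-complete [2].

## 3 Sound Maximization over Clause Networks

The first assertion below is Th. 7 of [6]. The second is the more precise form that we prove.

**Theorem 1.** *Unless* **P** = **NP**, *no algorithm decides in $\mathsf{poly}(d,n,t_{\text{oracle}})$ time, given a compact decision surface $\mathcal{D}_c$, an input $\mathbf{x}\in\mathcal{D}_c$ and $\gamma>0$, whether some sound interval has $v(I)\ge\gamma$. Indeed, the problem is* **NP**-*hard on a family of MLPs with one hidden layer and a polynomial-time soundness oracle, with $\mathbb{F}=[-1,1]^d$, $\gamma=1$ and $\mathbf{x}$ in the interior of $\mathcal{D}_c$.*

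### 3.1 The Clause Network

The network has a default class $0$, and one class per clause that signals the violation of that clause.

**Definition 1 (Clause Network).** *Let $\varphi$ be a formula and $0<\eta\le1$. The* clause network *has input space $\mathbb{F}=[-1,1]^d$, classes $0,1,\dots,m$, and scores*
$$\sigma_0(\mathbf{z})=\frac12,\qquad \sigma_j(\mathbf{z})=r\Big(1-\sum_{\lambda\in C_j}r\big(1+\lambda(\mathbf{z})/\eta\big)\Big),\quad j\in[m]. \tag{1}$$
*The input to be certified is $\mathbf{x}=\mathbf{0}$, with class $c=0$. The* clause point *$\mathbf{p}^j\in\mathbb{F}$ has $\lambda(\mathbf{p}^j)=-\eta$ for every $\lambda\in C_j$, and its other coordinates are zero.*

This is an MLP with one hidden layer of $2d$ neurons, one per literal. A literal with $\lambda(\mathbf{z})\ge0$ contributes at least $1$ to the sum in eq. (1), whereas the sum vanishes at $\mathbf{p}^j$. Hence,
$$\sigma_j(\mathbf{z})=0\ \text{ if }\lambda(\mathbf{z})\ge0\text{ for some }\lambda\in C_j,\qquad\qquad \sigma_j(\mathbf{p}^j)=1. \tag{2}$$
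The surface $\mathcal{D}_0=\{\mathbf{z}\in\mathbb{F}\mid\sigma_j(\mathbf{z})\le1/2\text{ for all }j\in[m]\}$ is compact, since the scores are continuous. By eq. (2), it has $\mathbf{0}$ in its interior and contains no clause point.

### 3.2 Sound Intervals & Oracle Calls

Th. 1 follows from two observations, applied with $\eta=2^{-d}$. The first says that a large sound interval amounts to a satisfying assignment.

**Lemma 1.** *(i) If $\varphi$ is satisfiable, then some unit cube is a sound interval. (ii) If $\varphi$ is unsatisfiable, then every interval $I$ with $\mathbf{0}\in I\subseteq\mathbb{F}$ that contains no clause point has $\alpha(I)<2\eta$ and $v(I)<2^d\eta$.*

The second says that verification is easy. Intuitively, a large certification must satisfy *all* the clauses at once, while a counterexample needs to violate only *one*.

**Lemma 2.** *A call to the soundness oracle of a clause network can be answered by evaluating the network at $m$ corners of the queried interval.*

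The *completeness oracle* of [6], which looks for a point of class $c$ outside a given interval, is of no help either. By eq. (2), all clause scores vanish at the $2d$ signed unit vectors. An interval that contains these vectors contains all of $\mathbb{F}$, so it suffices to test them.

## 4 Forbidden Points & Approximation

In q-MER we are given a box $\mathbb{F}$, a finite set $\mathcal{F}\subset\mathbb{F}$, a point $\mathbf{q}\in\mathbb{F}\setminus\mathcal{F}$ and $\gamma>0$. We ask for an interval $I$ with $\mathbf{q}\in I\subseteq\mathbb{F}\setminus\mathcal{F}$ and $v(I)\ge\gamma$. Its hardness is Lem. 2 of [6], and the starting point of their proof. Here it is a by-product, because Lem. 1(ii) only mentions the clause points. This also covers the setting of that proof, in which $n$ counts the collected counterexamples.

**Corollary 1.** *q-MER is* **NP**-*hard. Moreover, the lower bound of Th. 1 persists if the algorithm is handed a set $\mathcal{F}$ of $n$ counterexamples for which q-MER and SIM have the same answer. It also holds for surfaces of the form $\mathbb{F}\setminus\mathcal{F}$.*

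It is remarked in [6] that the intractability extends to the objective $\alpha$. Choosing a smaller $\eta$ proves this, and rules out approximation for both objectives.

**Corollary 2.** *Let $\omega\in\{\alpha,v\}$, and let $k$ be a polynomial with natural coefficients. For clause networks, it is* **NP**-*hard to distinguish whether some sound interval has $\omega(I)\ge1$, or every sound interval has $\omega(I)<2^{-k(d)}$.*

## 5 Conclusions & Future Work

The intractability of sound maximization (Th. 1) follows from one explicit network. Choosing on which side of the input to extend each edge is choosing a truth assignment (Lem. 1), while checking a proposed interval takes one evaluation per clause (Lem. 2). The construction also handles forbidden points and the minimum edge length (Sec. 4). We have not examined the exact complexity of SIM on arbitrary MLPs, where the choice of an interval and its verification are both hard.

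## A Omitted proofs

### A.1 Proofs of Section 3

**Proof of Theorem 1.** Given $\varphi$, build the clause network with $\eta=2^{-d}$. Its weights have $O(d)$ bits, so this takes polynomial time. By Sec. 3.1, $\mathcal{D}_0$ is compact, has $\mathbf{0}$ in its interior and contains no clause point. Since $2^d\eta=1$, Lem. 1 shows that a sound interval with $v(I)\ge1$ exists *iff* $\varphi$ is satisfiable. Together with Lem. 2, this proves the second assertion.

Now suppose that an algorithm decides the problem in $\mathsf{poly}(d,n,t_{\text{oracle}})$ time. Run it on this instance, answering its calls by Lem. 2. Then $d$, $n$ and $t_{\text{oracle}}$ are all polynomial in the size of $\varphi$. Thus 3-SAT is decided in polynomial time, and **P** = **NP**. $\square$

**Proof of Lemma 1.** (i) Let $\mathbf{s}$ satisfy $\varphi$, and let $Q$ be the unit cube with opposite corners $\mathbf{0}$ and $\mathbf{s}$. Every clause has a literal with $\lambda(\mathbf{s})=1$, and this literal is non-negative on $Q$. By eq. (2), all clause scores vanish on $Q$, so $Q$ is sound.

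(ii) Suppose that $\alpha(I)\ge2\eta$. Each edge of $I$ contains $0$, so it also contains $\eta$ or $-\eta$. Hence $\eta\mathbf{s}\in I$ for some assignment $\mathbf{s}$, which must falsify some clause $C_j$. Then $\mathbf{p}^j$ agrees with $\eta\mathbf{s}$ on the variables of $C_j$, and with $\mathbf{0}$ elsewhere. Since $I$ is a product, $\mathbf{p}^j\in I$, a contradiction. Thus $\alpha(I)<2\eta$. No edge is longer than $2$, so $v(I)\le2^{d-1}\alpha(I)<2^d\eta$. $\square$

**Proof of Lemma 2.** By eq. (1), $\sigma_j$ is a non-increasing function of the three literals of $C_j$. They involve distinct variables, so one corner $\mathbf{z}^j$ of $I$ minimizes them all: its $i$-th coordinate is $u_i$ if $-z_i\in C_j$, and $\ell_i$ otherwise. This corner maximizes $\sigma_j$ on $I$. Return any $\mathbf{z}^j$ with $\sigma_j(\mathbf{z}^j)-1/2>\epsilon$. If there is none, then $I$ contains no counterexample. $\square$

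### A.2 Proofs of Section 4

**Proof of Corollary 1.** Take $\eta=2^{-d}$, $\mathbf{q}=\mathbf{0}$, $\gamma=1$ and $\mathcal{F}=\{\mathbf{p}^1,\dots,\mathbf{p}^m\}$. This set is computed from $\varphi$ in polynomial time, and its $n\le m$ points are counterexamples by eq. (2).

If $\varphi$ is satisfiable, the cube of Lem. 1(i) avoids $\mathcal{F}$. Otherwise, by Lem. 1(ii), every interval with $\mathbf{0}\in I\subseteq\mathbb{F}\setminus\mathcal{F}$ has $v(I)<1$. So the q-MER instance, like the SIM instance, is positive *iff* $\varphi$ is satisfiable. This gives the first two claims. For the surface $\mathbb{F}\setminus\mathcal{F}$, SIM is this very q-MER instance, and an oracle call is answered in polynomial time by scanning $\mathcal{F}$. $\square$

**Proof of Corollary 2.** Take $\eta=2^{-d-k(d)}$, which has polynomially many bits. If $\varphi$ is satisfiable, the cube of Lem. 1(i) has $\alpha=v=1$. Otherwise, by Lem. 1(ii), both objectives are smaller than $2^d\eta=2^{-k(d)}$ on every sound interval. $\square$
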